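# A Fourth-Root Law for the Maximum Bias of Two-Stage Generalized Empirical Likelihood Regression at the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponentially tilted regression estimator of Bondell and Stefanski (2013) combines full efficiency with maximum breakdown, but its maximum bias function was left open. We determine it at the Gaussian model without intercept. With the least trimmed squares target, we obtain the exact function for exponential tilting at every contamination fraction $\epsilon<1/2$, and for every convex divergence at $\epsilon\le 2/5$. Empirical likelihood has infinite maximum bias for all $\epsilon>0$.

For exponential tilting the bias is asymptotic to $(4\epsilon)^{1/4}$, whereas S- and MM-estimators have order $\epsilon^{1/2}$. The fourth root persists for all locally quadratic divergences that are finite and of polynomial growth, all targets with bias $o(\epsilon^{1/2})$, and all further residual constraints satisfied by normal errors.

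Two modifications do help, and we find the limit of each. With the original constraints and target, minimizing the largest weight gives the smallest bias of any convex divergence for $\epsilon\le2/5$, asymptotically $\{2\epsilon\log(1/\epsilon)\}^{1/2}$. With extra constraints valid for every design, exponential tilting can approach $(2\epsilon)^{1/2}$ but cannot improve on it asymptotically. Both improvements are achieved with maximum breakdown and full efficiency at the Gaussian model.

**Key Words:** Breakdown point; Cressie-Read divergence; Empirical likelihood; Exponential tilting; Least trimmed squares; Leverage point; Maximum bias; Robust regression.

## 1 Introduction

A high breakdown point guarantees that outliers cannot move an estimator arbitrarily far. The maximum bias function $B(\epsilon)$ says how far a fraction $\epsilon$ of outliers can actually move it. It is therefore the natural way to distinguish among estimators that all have breakdown point $1/2$ and high efficiency.

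Martin, Yohai, and Zamar (1989) derived this function for S-estimators. Berrendero and Zamar (2001) treated a large class of estimators that minimize a functional of the residual distribution. Estimators that use a separately computed scale are harder, because the contamination acts on both stages. For MM-estimators, Berrendero, Mendes, and Tyler (2007) gave upper and lower bounds, which agree up to $\epsilon\approx0.33$ in the usual biweight case.

At the Gaussian model these standard estimators have bias of order $\epsilon^{1/2}$. That order is a known lower bound for residual-based estimators (He, 1991; Yohai and Zamar, 1997), although projection estimators attain order $\epsilon$ (Maronna and Yohai, 1993).

Less is known about fully efficient estimators. Gervini and Yohai (2002) computed the bias of theirs numerically under point-mass contamination. Bondell and Stefanski (2013), henceforth BS, proposed choosing observation weights as close to uniform as possible, subject to the weighted residual mean square matching a robust target. In simulations by Maronna and Yohai (2015), this estimator had the highest normal efficiency of those compared, but a markedly large error under contamination. BS left open its maximum bias function and the breakdown point of its empirical likelihood version. They also suggested that additional constraints might improve its robustness.

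We address all three questions. The mechanism is simple to describe. Moving the slope by $b$ to fit remote leverage points inflates the residual variance of the good data by $b^2$. Tilting that variance back to its target costs about $b^4/4$ in divergence, whereas discarding the outliers costs about $\epsilon$. Thus the estimator follows the outliers until $b$ reaches $(4\epsilon)^{1/4}$. We show that this contamination is least favorable, and determine how far the method can be improved. The use of remote leverage points goes back to Martin, Yohai, and Zamar (1989). The additional ingredient needed for an exact answer is a lemma controlling contaminations that shrink the target.

Section 2 sets up the estimators. Section 3 gives their maximum bias, and Section 4 gives lower bounds under additional constraints. Section 5 shows that the bounds can be met without losing efficiency or breakdown. Numerical values and closing remarks are in Sections 6 and 7, and proofs are in the appendix.

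## 2 Formulation of the Problem

Write $r(\beta)=y-\mathbf x^T\beta$ with $\beta\in\mathbb R^k$. Our bias results concern the Gaussian model without intercept. After the usual standardization the true coefficient is $0$, and $(\mathbf x,y)$ has distribution $P_0=N(0,I_{k+1})$. For $0<\epsilon<1/2$ let
$$\mathcal V_\epsilon=\{(1-\epsilon)P_0+\epsilon H: H\text{ an arbitrary distribution}\},\qquad \eta=\epsilon/(1-\epsilon).$$

### 2.1 Divergences

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, continuous, finite on $(0,\infty)$, and zero exactly at $1$. For a probability distribution $W$ with density $w=dW/dP$, define
$$D_\phi(W|P)=E_P\,\phi(w),\qquad D_\infty(W|P)=\operatorname{ess\,sup}w-1 .$$
A *divergence* $D$ is any of these. Weights are always nonnegative.

The Cressie-Read family has
$$\phi(w)=\frac{w^{\gamma+1}-1-(\gamma+1)(w-1)}{\gamma(\gamma+1)},$$
with limits taken at $\gamma=0$ (exponential tilting) and $\gamma=-1$ (empirical likelihood). Here $\phi(0)=1/(\gamma+1)$ for $\gamma>-1$, and $\phi(0)=\infty$ otherwise. For $\gamma>0$ the criterion is an increasing function of the $L^{\gamma+1}$ norm of $w$, so $D_\infty$ is the endpoint $\gamma=\infty$ of the family.

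### 2.2 The Target and the Estimator

For $Z\sim N(0,1)$ define $q(\alpha)$ and $m(\alpha)$ by
$$\Pr\{|Z|\le q(\alpha)\}=\alpha,\qquad m(\alpha)=E[Z^2I\{|Z|\le q(\alpha)\}].$$
The least trimmed squares (LTS) target variance is
$$s(P)=\frac1{m(1/2)}\min_\beta\ \min\Big\{\int r^2(\beta)\,d\nu:\ 0\le\nu\le P,\ \nu\text{ has mass }\tfrac12\Big\}. \tag{1}$$
For $P\in\mathcal V_\epsilon$ we have $s^-\le s(P)\le s^+$, where
$$s^\pm=(1-\epsilon)\,\frac{m\{(1\pm\eta)/2\}}{m(1/2)}=1+O(\epsilon).$$
The upper bound follows by taking $\beta=0$ and using good data only. For the lower bound, any $\nu$ contains good data of mass at least $1/2-\epsilon$, so the normalized objective at $\beta$ is at least $(1+\|\beta\|^2)s^-$. The objective is also continuous in $\beta$, so the minimum is attained.

The estimator minimizes over $\beta$ the *cost*
$$C(\beta)=\inf\{D(W|P):\ W\ll P,\ E_W\,r^2(\beta)\le s(P)\}. \tag{2}$$

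In a sample we use the LTS variance $s_n$ of BS, which has coverage $n_G=\lfloor(n+k+1)/2\rfloor$ and a consistency factor exceeding one. We return ordinary least squares (OLS) if its mean squared residual is at most $s_n$. Otherwise the constraint in (2) is active at an optimum, since any slack could be used to mix the weights with uniform weights and lower the cost. For the same reason, an optimal $\beta$ solves the weighted normal equations.

Thus (2) gives the BS estimator with the target in their equation (14). This is their fully efficient version. We do not study the variant in their equation (15), which gives up some efficiency.

Finally, $B(\epsilon)$ is the supremum of $\limsup_j\|\beta_j\|$ over all $P\in\mathcal V_\epsilon$ and all sequences with $C(\beta_j)\to\inf C$. Our lower bounds hold for every such sequence at the distributions we construct, so they do not depend on how ties are broken.

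## 3 Maximum Bias

The problem reduces to one dimension. Let $R=(1-\epsilon)N(0,1)+\epsilon\delta_0$, the standardized residual distribution when the outliers are fitted exactly. For $t>0$ put
$$\psi(t)=\inf\{D(W|R):E_W z^2\le t\}.$$
The cost of discarding a fraction $\epsilon$ of the data is
$$d=\epsilon\,\phi(0)+(1-\epsilon)\,\phi\{1/(1-\epsilon)\}\quad\text{for }D_\phi,\qquad d=\eta\quad\text{for }D_\infty .$$
Define $c=\inf\{t>0:\psi(t)\le d\}$.

**THEOREM 1 (MAXIMUM BIAS)** *Consider the estimator (2) with target (1) at the Gaussian model.*

*(a) For every divergence with $d<\infty$ and every $0<\epsilon\le2/5$,*
$$B(\epsilon)=\left(s^+/c-1\right)^{1/2}. \tag{3}$$

*(b) For exponential tilting, (3) holds for every $0<\epsilon<1/2$, with*
$$c=\sup_{\tau>0}\ -\frac1\tau\log\left\{(1+2\tau)^{-1/2}+\frac{\epsilon}{1-\epsilon}\right\}. \tag{4}$$

*(c) If $\phi(0)=\infty$, as for empirical likelihood, then $B(\epsilon)=\infty$ for every $0<\epsilon<1/2$.*

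Part (c) has a finite-sample counterpart, also proved in the appendix. If $s_n$ stays bounded away from $0$ and $\infty$ when one observation is replaced, then that single replacement breaks the estimator down.

Because (3) covers all divergences, we can optimize over them.

**COROLLARY 1 (BEST DIVERGENCE)** *In the setting of Theorem 1, for $0<\epsilon\le2/5$, every divergence satisfies*
$$B(\epsilon)\ \ge\ B_*(\epsilon)=\left\{\frac{s^+}{m(1-\eta)}-1\right\}^{1/2},$$
*with equality for $D_\infty$. As $\epsilon\to0$, $B_*(\epsilon)\sim\{2\epsilon\log(1/\epsilon)\}^{1/2}$.*

In particular, no choice of divergence recovers the order $\epsilon^{1/2}$ of the initial LTS estimator.

## 4 Lower Bounds under Additional Constraints

We now allow other targets and arbitrarily many constraints. Replace the constraint in (2) by $W\in\mathcal W(\beta,P)$, and assume the following.

**(LB1)** $D=D_\phi$, where $\phi(0)<\infty$, $\phi(1+t)=t^2/2+o(t^2)$ as $t\to0$, and $\phi$ grows at most polynomially.

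**(LB2)** The target satisfies $\sup_{P\in\mathcal V_\epsilon}|s(P)-1|=o(\epsilon^{1/2})$.

**(LB3)** Every $W\in\mathcal W(\beta,P)$ satisfies $W\ll P$ and $E_Wr^2(\beta)\le s(P)$.

Assumption (LB1) holds for all Cressie-Read divergences with $\gamma>-1$, and (LB2) holds for (1). We consider two kinds of constraints. In both definitions, $W$ ranges over distributions with $W\ll P$ and all moments finite.

**(RC)** *Residual constraints.* $\mathcal W(\beta,P)$ contains every $W$ for which $r(\beta)\sim N(0,s(P))$ and $E_W\{r(\beta)\mathbf x\}=0$.

**(DF)** *Design-free constraints.* $\mathcal W(\beta,P)$ contains every $W$ for which $r(\beta)\sim N(0,s(P))$ independently of $\mathbf x$.

Condition (RC) covers the BS constraints together with any restrictions on residual moments, tails or quantiles that the normal distribution satisfies. It even permits requiring exactly normal residuals. The weaker condition (DF) also covers bounded-influence estimating equations and restrictions against heteroscedasticity.

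**THEOREM 2 (FOURTH-ROOT AND SQUARE-ROOT BOUNDS)** *Assume (LB1)–(LB3) at the Gaussian model, and let $\epsilon\to0$.*

*(a) Under (RC), $B(\epsilon)\sim\{4\phi(0)\epsilon\}^{1/4}$.*

*(b) Under (DF), $B(\epsilon)\ge\{1-o(1)\}\{2\phi(0)\epsilon\}^{1/2}$.*

Thus the Cressie-Read estimator with $\gamma>-1$ has $B(\epsilon)\sim\{4\epsilon/(\gamma+1)\}^{1/4}$. Extra residual constraints do not change even the leading constant.

## 5 Breakdown and Efficiency of the Improved Estimators

We use the following standard conditions.

**(FB)** A set of $n_G$ observations is held fixed, and any $k$ of their regressor vectors are linearly independent.

**(AN)** The observations are i.i.d., and the errors are $N(0,\sigma^2)$ and independent of $\mathbf x$. Also $E\|\mathbf x\|^4<\infty$, $E(\mathbf x\mathbf x^T)$ is nonsingular, and $s_n-\sigma^2=O_p(n^{-1/2})$.

As in BS, *maximum breakdown* means that under (FB) the estimate stays bounded while the other $n-n_G$ observations vary. *Full efficiency* means that $\sqrt n(\hat\beta-\hat\beta_{\rm OLS})\to0$ in probability.

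### 5.1 Minimizing the Largest Weight

The $D_\infty$ estimator is LTS with the largest coverage, possibly fractional, whose trimmed mean square is at most $s_n$. Choosing the LTS coverage from the data to gain efficiency is an idea found in Čížek (2013), with a different rule. The present rule is singled out by Corollary 1.

**THEOREM 3** *The $D_\infty$ estimator has maximum breakdown, and it is fully efficient under (AN).*

### 5.2 Adding a Bounded Constraint

For a constant $M>0$ let
$$\mathbf h(\mathbf x,r)=M\tanh(r/M)\,\min(1,M/\|\mathbf x\|)\,\mathbf x .$$
The *augmented estimator* applies exponential tilting with the LTS target $s$ and the constraints
$$E_W\{r(\beta)\mathbf x\}=0,\qquad E_W\,\mathbf h\{\mathbf x,r(\beta)/\sqrt s\}=0,\qquad E_W\,r^2(\beta)=s. \tag{5}$$
If the minimal cost is not below $\log(n/n_G)$, or $\log2$ for the functional, it reverts to the BS estimator. It satisfies (LB1)–(LB3) and (DF). It is regression and scale equivariant, though not affine equivariant.

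**THEOREM 4** *The augmented estimator has maximum breakdown, and it is fully efficient at the Gaussian model under (AN). At that model, for every $\delta>0$ there is an $M$ such that*
$$\limsup_{\epsilon\to0}\ B(\epsilon)/(2\epsilon)^{1/2}\le1+\delta .$$

Hence the constant in Theorem 2(b) is sharp for exponential tilting.

## 6 Numerical Results

Table 1 evaluates the formulas of Section 3. The first row is the known maximum bias $(s^+/s^--1)^{1/2}$ of LTS (Croux, Rousseeuw, and Hössjer, 1994).

**Table 1:** Maximum bias at the Gaussian model.

| | $\epsilon=.001$ | $.01$ | $.05$ | $.10$ | $.20$ |
|---|---|---|---|---|---|
| Initial LTS | 0.08 | 0.26 | 0.63 | 1.02 | 2.02 |
| Largest weight ($\gamma=\infty$) | 0.12 | 0.34 | 0.76 | 1.17 | 2.23 |
| Exponential tilting ($\gamma=0$) | 0.26 | 0.52 | 0.98 | 1.46 | 2.74 |
| Empirical likelihood ($\gamma=-1$) | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

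One outlier per thousand observations can bias exponential tilting as much as one per hundred can bias its own initial estimator.

## 7 Conclusion

At the Gaussian model, two-stage exponential tilting loses the most, relative to its initial estimator, when outliers are rare. The fourth root arises because a locally quadratic divergence is applied to a residual variance that is itself quadratic in the slope error. Removing either square brings the bias close to order $\epsilon^{1/2}$, while retaining maximum breakdown and full efficiency.

Our efficiency results are asymptotic. Whether the modified estimators keep the small-sample efficiency reported by BS remains to be studied, as does the maximum bias for non-Gaussian designs.

## 8 Appendix

Throughout, $v=1+\|\beta\|^2$, so that $r(\beta)\sim N(0,v)$ under $P_0$. The first coordinate vector is $\mathbf e_1$.

### 8.1 Preliminary Lemmas

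**LEMMA 1** *Let $P\in\mathcal V_\epsilon$.*

*(i) If $E_Wr^2(\beta)\le s$, then $D(W|P)\ge\psi(s/v)$.*

*(ii) If $W\le P/(1-\epsilon)$, then $D(W|P)\le d$. The same holds with $R$ in place of $P$.*

*(iii) If $P_j(A_j)\to\epsilon$ and $W_j(A_j)\to0$, then $\liminf D(W_j|P_j)\ge d$.*

*Proof.* (i) Define a density with respect to $R$ by $E_{P_0}\{w\mid r(\beta)/\sqrt v=z\}$ on the normal component, and by $E_Hw$ on the atom. The resulting distribution has second moment at most $s/v$. By Jensen's inequality its divergence is at most $D(W|P)$.

(ii) Bound $\phi$ on $[0,1/(1-\epsilon)]$ by its chord, and use $E_Pw=1$. The case $D_\infty$ is immediate.

(iii) Write $a=P_j(A_j)$ and $t=W_j(A_j)$. Then
$$D_\phi\ge a\,\phi\Big(\frac ta\Big)+(1-a)\,\phi\Big(\frac{1-t}{1-a}\Big),\qquad D_\infty\ge\frac{1-t}{1-a}-1 .$$
Each right side tends to the corresponding $d$. ●

For $0<u\le1$ define
$$\Lambda(u)=\frac{m(u/2)}{(2-u)\,m(1/2)} .$$
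Note that $s^-=\Lambda(1-\eta)$ and $\Lambda(1)=m(1)=1$.

**LEMMA 2** *We have $\Lambda(u)>0.45\,u^3$ for $0<u\le 1$, and $\Lambda(u)>m(u)$ for $1/3\le u<1$.*

*Proof.* Since $q'=(\pi/2)^{1/2}e^{q^2/2}$, all derivatives of $q$ are nonnegative on $[0,1)$. Thus $q$ equals its Maclaurin series there, and that series is odd with nonnegative coefficients. Because $m'=q^2$ and $m(1)=1$,
$$f(\alpha):=\frac{m(\alpha)}{\alpha^3}=\sum_{j\ge0}a_j\alpha^{2j},\qquad a_j\ge0,\quad\sum_j a_j=1,\quad a_0=\frac\pi6,\quad a_1=\frac{\pi^2}{60}.$$

Write $\Lambda(u)=u^3\rho(u)/(2-u)$, where $\rho(u)=f(u/2)/f(1/2)$ is increasing and convex. From $q(1/2)\approx0.67449$ we obtain $f(1/2)\approx0.57061$. Hence $\rho(0)>0.917$, which proves the first claim. Also
$$\rho'(1)=\frac{8q^2(1/2)-6f(1/2)}{2f(1/2)}\approx0.189<\frac15,$$
so $\rho(u)\ge(4+u)/5$.

The second claim says that $(2-u)f(u)<\rho(u)$. Put $\bar a=1-a_0-a_1\approx0.3119$. Then
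$$(2-u)f(u)\le F(u):=(2-u)(a_0+a_1u^2+\bar au^4).$$
The second derivative $F''(u)=a_1(4-6u)+\bar au^2(24-20u)$ is positive for $u\le2/3$. On $[2/3,1]$ it is at least $-2a_1+16\bar a/9>0$. So $F$ is convex, and
$$F(1/3)<0.91,\qquad F(1/2)<0.88,\qquad F(1)=1.$$
Therefore $F<0.917$ on $[1/3,1/2]$, and $F(u)<(4+u)/5$ on $[1/2,1)$. ●

The next lemma is the key to the upper bound. Contamination may shrink the target, but it cannot make the target more costly to meet than discarding a fraction $\epsilon$ of the data.

**LEMMA 3** *Let $P\in\mathcal V_\epsilon$ and use the target (1). Then $\inf_\beta C(\beta)\le d$ for every divergence if $\epsilon\le2/5$, and for exponential tilting if $\epsilon<1/2$.*

*Proof.* Let $(\beta,\nu)$ attain (1). Write $\nu/(1-\epsilon)=\nu_0+\nu_1$, where $\nu_0\le P_0$ has mass $\alpha$ and $\nu_1\le\eta H$ has mass $a\le\eta$. Put $u=1-a$ and $A=\int r^2(\beta)\,d\nu_1$.

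Since $2(\alpha+a)=1+\eta=1/(1-\epsilon)$, we have $\alpha\ge u/2$. The ratio $m(\alpha)/(\alpha+a)$ increases in $\alpha$, and $(1-\epsilon)/m(1/2)>1$. Hence
$$s(P)\ \ge\ \frac{v\,m(\alpha)}{2(\alpha+a)\,m(1/2)}+A\ \ge\ v\Lambda(u)+A. \tag{6}$$

Suppose first that $u\ge1/3$, which always holds when $\epsilon\le2/5$. Let $W$ be $\nu_1$ plus the restriction of $P_0$ to $\{|r(\beta)|\le\sqrt v\,q(u)\}$. This is a probability distribution with $W\le P/(1-\epsilon)$. By (6) and Lemma 2,
$$E_Wr^2(\beta)=v\,m(u)+A\le s(P).$$
Lemma 1(ii) gives $C(\beta)\le d$.

Now suppose that $u<1/3$ and consider exponential tilting, for which $d=-\log(1-\epsilon)$. Put $\theta=0.4u^2$. Reweight $P_0$ by a function of $r(\beta)$ so that $r(\beta)\sim N(0,v\theta)$, and call the result $P_\theta$. Let $W=uP_\theta+\nu_1$. Then $E_Wr^2(\beta)=0.4vu^3+A\le s(P)$.

Apply the log-sum inequality to $W$ and $P_0+\eta H$. The term from $\nu_1\le\eta H$ is nonpositive, so
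$$D(W|P)-d\le u\Big\{\log u+\frac{\theta-1-\log\theta}2\Big\}=\frac u2(\theta-1-\log0.4)<0 .$$
The last inequality holds because $\theta<0.045$ and $1+\log 0.4>0.08$. ●

Apply the same two constructions to $R$, with $\nu_1=\eta\delta_0$ and $u=1-\eta$. They give
$$c\le m(1-\eta), \tag{7}$$
and also $c\le0.4(1-\eta)^3$ for exponential tilting when $\epsilon>2/5$. By Lemma 2, $c<s^-$ in cases (a) and (b) of Theorem 1. The same holds in case (c), where $c=0$.

### 8.2 Maximum Bias: Proofs of Theorem 1 and Corollary 1

*Upper bound.* Fix $0<t<c$, so that $\psi(t)>d$. If $v\ge s^+/t$, Lemma 1(i) gives $C(\beta)\ge\psi(t)$. By Lemma 3, every minimizing sequence eventually has $v<s^+/t$. Letting $t\uparrow c$ gives $B^2(\epsilon)\le s^+/c-1$.

*Lower bound.* Fix $b>0$ with $v_b:=1+b^2<s^+/c$, where $s^+/0=\infty$. Choose $t$ with
$$c<t<\min(s^-,\,s^+/v_b).$$

We claim that $\psi(t)<d$. When $d<\infty$, this follows because $\psi$ is convex, $\psi\le d$ on $(c,\infty)$, and $\psi(1)=0<d$. When $d=\infty$, it follows because $tR+(1-t)\delta_0$ is feasible and has finite cost.

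Let $P_L$ be the contaminated distribution in which $H$ is a point mass at $(\mathbf x,y)=(L\mathbf e_1,Lb)$. Call $\beta$ *near* if $|\beta_1-b|\le L^{-1/2}$, and *far* otherwise. Let $L\to\infty$.

We first bound the target. At near $\beta$, the normalized objective in (1) is at least $\{v_b-o(1)\}s^-$. At far $\beta$, the outlier has squared residual at least $L$. An optimal $\nu$ then gives it mass $O(1/L)$, so the objective is at least $s^+-o(1)$. Thus $s(P_L)\ge tv_b$ for large $L$.

At $\beta=b\mathbf e_1$, the variable $r(\beta)/\sqrt{v_b}$ has distribution $R$. Hence $C(b\mathbf e_1)\le\psi(t)<d$. At far $\beta$, every feasible $W$ gives the outlier mass at most $s^+/L$. By Lemma 1(iii), the infimum of $C$ over far $\beta$ has lower limit at least $d$.

For large $L$, every minimizing sequence is therefore eventually near. Hence $B(\epsilon)\ge b$. This proves (3) in cases (a) and (b), and it proves (c).

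*Formula (4).* Lagrange duality for exponential tilting gives
$$\psi(t)=\sup_{\tau\ge0}\big[-\tau t-\log\{(1-\epsilon)(1+2\tau)^{-1/2}+\epsilon\}\big].$$
This is at most $-\log(1-\epsilon)$ exactly when $t$ is at least the right side of (4). ●

*Finite samples with $\phi(0)=\infty$.* Replace one observation by $(L\mathbf e_1,Lb)$. Mix the point mass at this observation with a sufficiently small positive multiple of the uniform weights. The result is feasible at $b\mathbf e_1$, and the multiple can be chosen independently of $L$.

The optimal cost is thus bounded in $L$. Since $\phi(0)=\infty$, the optimal weight of the new observation is bounded away from zero. Its residual $L(b-\hat\beta_1)$ is then bounded, so $\hat\beta_1\to b$. As $b$ is arbitrary, the estimator breaks down. ●

*Corollary 1.* The inequality follows from Theorem 1 and (7). For $D_\infty$, suppose that $\psi(t)\le\eta$. For every small $\delta>0$ there is then a distribution $W\le(1+\delta)\{N(0,1)+\eta\delta_0\}$ with $E_Wz^2\le t$. Hence
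$$t\ge(1+\delta)\,m\{(1+\delta)^{-1}-\eta\}.$$
Letting $\delta\to0$ gives equality in (7).

Finally, normal tail asymptotics give $1-m(1-\eta)\sim\eta\,q^2(1-\eta)\sim2\eta\log(1/\eta)$, while $s^+=1+O(\epsilon)$. ●

### 8.3 Additional Constraints: Proof of Theorem 2

Let $\ell$ be the density of $N(0,\Sigma)$ with respect to $N(0,I)$. Suppose that the Frobenius norm $\Delta=\|\Sigma-I\|_F$ tends to zero. Then $\|\ell-1\|_p=O(\Delta)$ for each fixed $p$, and $E(\ell-1)^2\sim\Delta^2/2$.

By (LB1), there is a $p>2$ such that for every $\delta>0$,
$$|\phi(1+t)-t^2/2|\le\delta t^2+K_\delta|t|^p\qquad(t\ge-1).$$
Consequently
$$E\phi(\ell)\sim\Delta^2/4,\qquad E\phi\{\ell/(1-\epsilon)\}=O(\Delta^2+\epsilon^2). \tag{8}$$
Fix $\kappa\in(0,1)$ and take $\epsilon$ small.

*Upper bound in (a).* At $\beta=0$, let $W$ be $P_0$ with the variance of $y$ changed to $s(P)$, and let $\ell=dW/dP_0$. This $W$ is feasible under either (RC) or (DF). It gives weight $0$ to the component $H$ and weight $\ell/(1-\epsilon)$ to the component $P_0$. Jensen's inequality, (8) and (LB2) yield, uniformly on $\mathcal V_\epsilon$,
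$$\inf C\le\epsilon\phi(0)+(1-\epsilon)E\phi\{\ell/(1-\epsilon)\}=\phi(0)\epsilon+o(\epsilon). \tag{9}$$

Let $\phi^*(t)=\sup_{w\ge0}\{tw-\phi(w)\}$. By (LB1), $\phi^*(t)=t+t^2/2+o(t^2)$. Since also $\phi^*(t)\le0$ for $t\le0$, there are $K,t_0>0$ with $0\le\phi^*(t)-t\le Kt^2$ for all $t\le t_0$.

Put $a=\{4(1+\kappa)\phi(0)\epsilon\}^{1/2}$ and $\xi(z)=\tfrac a2(1-a-z^2)$. If $E_Wz^2\le1-a$, then $E_W\xi\ge0$. Using $\phi(w)\ge w\xi-\phi^*(\xi)$ and dominated convergence,
$$\psi(1-a)\ge-E_R\,\phi^*(\xi)=\frac{a(a-\epsilon)}2-\frac{a^2}4\{1+o(1)\}=(1+\kappa)\phi(0)\epsilon+o(\epsilon).$$
By (9) and Lemma 1(i), minimizing sequences eventually satisfy $s(P)/v>1-a$. Thus $B^2(\epsilon)\le a\{1+o(1)\}$.

*Lower bounds.* Given $b>0$, put $v_b=1+b^2$. Let $H$ be the distribution of
$$\mathbf x=\pm L\mathbf e_1,\qquad y=bx_1+\sqrt{v_b}\,Z,$$
where the sign is fair and independent of $Z\sim N(0,1)$. Call the contaminated distribution $P_L$. For fixed $\epsilon$, let $L\to\infty$ along a sequence on which $s=s(P_L)$ converges.

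At far $\beta$, the outliers with $\sqrt{v_b}|Z|\le\sqrt L/2$ have $r^2(\beta)\ge L/4$. They have $P_L$-mass tending to $\epsilon$, and by (LB3) they have $W$-mass at most $4s/L$. By Lemma 1(iii), the infimum of $C$ over far $\beta$ has lower limit at least $d\ge\phi(0)\epsilon$. So $B(\epsilon)\ge b$ whenever
$$\limsup_{L}C(b\mathbf e_1)<\phi(0)\epsilon. \tag{10}$$

Write $r=r(b\mathbf e_1)$, which is $N(0,v_b)$ under both $P_0$ and $H$. Let $\ell(r)$ be the density of $N(0,s)$ with respect to $N(0,v_b)$.

For (a), take $b^4=4(1-\kappa)\phi(0)\epsilon$. Give weight $\ell(r)$ to the good data and weight $\ell(r)\{1+t\operatorname{sign}(rx_1)\}$ to the outliers. For any $|t|<1$, this makes $r$ exactly $N(0,s)$. Since $E_{P_0}(\mathbf x\mid r)=-br\,\mathbf e_1/v_b$,
$$E_W(r\mathbf x)=\big\{\epsilon tL(2s/\pi)^{1/2}-(1-\epsilon)bs/v_b\big\}\mathbf e_1 .$$
This vanishes for a value $t=O(1/L)$, and then $W$ is feasible by (RC). As $L\to\infty$, its cost tends to $E\phi(\ell)$ by dominated convergence. By (8) and (LB2),
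$$E\phi(\ell)\sim(s/v_b-1)^2/4\sim b^4/4=(1-\kappa)\phi(0)\epsilon .$$
Thus (10) holds.

For (b), take $b^2=2(1-\kappa)\phi(0)\epsilon$. Let $W$ keep the $\mathbf x$-marginal of $P_L$ and make $r\sim N(0,s)$ independently of $\mathbf x$. It is feasible by (DF).

On the good component, $W$ is Gaussian with $\operatorname{Cov}(x_1,y)=b$ and $\operatorname{Var}(y)=s+b^2$. Hence $\Delta^2=2b^2+o(\epsilon)$ in (8). The outlier component contributes $\epsilon E\phi(\ell)=o(\epsilon)$. The total cost is $(1-\kappa)\phi(0)\epsilon+o(\epsilon)$, so (10) holds again.

Letting $\kappa\to0$ completes the proof. ●

### 8.4 Improved Estimators: Proofs of Theorems 3 and 4

*Breakdown.* The argument is a primal version of the one in BS. Equal weights on the LTS subset satisfy the constraint in (2). It follows from the definitions that the weights $p_i$ of both estimators satisfy
$$\sum_i p_i\log(np_i)\le\log(n/n_G),\qquad\sum_i p_ir_i^2(\hat\beta)\le s_n .$$
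The first inequality defines a compact set of weight vectors, none of which is supported on fewer than $n_G$ points. So there is a $\pi_0>0$ such that any $n_G-1$ observations carry weight at most $1-\pi_0$.

Take the replaced observations together with the $k-1$ fixed observations having the smallest absolute residuals. These number $n-n_G+k-1\le n_G-1$. Hence the $k$th smallest squared residual among the fixed observations is at most $s_n/\pi_0$. The target $s_n$ is bounded, as is seen by fitting the fixed observations. By (FB), $\hat\beta$ is bounded.

*Efficiency of the $D_\infty$ estimator.* By equivariance take $\beta=0$ and $\sigma=1$, and call the errors $e_i$. We need only treat samples for which OLS is not returned. Put
$$u_i=1-p_i/\max_jp_j,\qquad t=\sum_i u_i,\qquad r_i=r_i(\hat\beta),$$
so that $\max_jp_j=1/(n-t)$.

By the mixing argument of Section 2.2, the solution minimizes $\sum p_ir_i^2(\beta)$ over $\beta$ and over weights bounded by $1/(n-t)$. The minimum equals $s_n$. In particular the weighted normal equations hold, and
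$$u_i>0\ \text{ and }\ |r_j|>|r_i|\quad\Longrightarrow\quad u_j=1. \tag{11}$$

Fix $\delta>0$. The smallest of the $\lfloor\delta\sqrt n\rfloor$ largest $e_i^2$ diverges in probability, while $\sum e_i^2-ns_n=O_p(\sqrt n)$. Deleting these observations is therefore feasible at $\beta=0$ with probability tending to one. Thus $t=o_p(\sqrt n)$.

Let $\Delta=\hat\beta-\hat\beta_{\rm OLS}$ and $X=\sum u_i\|\mathbf x_i\|^2$. By the Cauchy-Schwarz inequality,
$$X\le\Big(t\sum\|\mathbf x_i\|^4\Big)^{1/2}=o_p(n^{3/4}).$$
The active constraint and the normal equations give
$$\sum u_ir_i^2=\sum r_i^2-(n-t)s_n=O_p(\sqrt n+n\|\Delta\|^2),\qquad\Big(\sum\mathbf x_i\mathbf x_i^T\Big)\Delta=-\sum u_ir_i\mathbf x_i .$$
A second use of the Cauchy-Schwarz inequality yields $n^2\|\Delta\|^2=O_p\{(\sqrt n+n\|\Delta\|^2)X\}$. Since $X=o_p(n)$,
$$\|\Delta\|^2=O_p(n^{-3/2}X). \tag{12}$$
Hence $\hat\beta=o_p(n^{-3/8})$. As $\max_i\|\mathbf x_i\|=o_p(n^{1/4})$, it follows that $\max_i|r_i-e_i|=o_p(n^{-1/8})$.

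Choose $z_n$ with $\Pr(|e_1|>z_n)=\delta/\sqrt n$. With probability tending to one, more than $t$ errors exceed $z_n$ in absolute value. By (11), $u_i>0$ then implies $|e_i|\ge z_n-2n^{-1/8}$.

This last event is independent of $\mathbf x_i$. Its probability is $\{1+o(1)\}\delta/\sqrt n$, because $z_nn^{-1/8}\to0$. So with probability tending to one, $X$ is bounded by a variable with mean at most $2\delta\sqrt n\,E\|\mathbf x\|^2$. Since $\delta$ is arbitrary, $X=o_p(\sqrt n)$. Now (12) gives $\Delta=o_p(n^{-1/2})$. ●

*Bias of the augmented estimator.* The upper-bound argument of Section 8.3 applies under (DF). Thus for small $\epsilon$ the estimator does not revert, and $\inf C\le\epsilon+o(\epsilon)$. Minimizing sequences eventually have $b=\|\beta\|=O(\epsilon^{1/4})$.

For such $\beta$, put $\xi=\beta^T\mathbf h\{\mathbf x,r(\beta)/\sqrt s\}$. Then $|\xi|\le M^2b$, and $E_W\xi=0$ for every feasible $W$. Taylor expansion gives
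$$E_{P_0}\xi=-b^2\{\mu_M+o(1)\},\qquad E_{P_0}\xi^2=b^2\{\nu_M+o(1)\},$$
where $\mu_M=E_{P_0}\{x_1\,\partial_rh_1(\mathbf x,y)\}$ and $\nu_M=E_{P_0}h_1^2(\mathbf x,y)$. Both tend to $1$ as $M\to\infty$. Since $\phi^*(t)=e^t-1$,
$$C(\beta)\ge1-E_Pe^\xi\ge b^2\{\mu_M-\nu_M/2+o(1)\}-O(\epsilon b).$$
For large $M$ it follows that $\limsup B^2(\epsilon)/\epsilon\le(\mu_M-\nu_M/2)^{-1}$. The right side tends to $2$ as $M\to\infty$.

*Efficiency of the augmented estimator.* We follow the usual generalized empirical likelihood argument (Qin and Lawless, 1994; Newey and Smith, 2004). Take $\beta=0$ and $\sigma=1$. Let $\mathbf g_i(\beta)$ stack the moment functions
$$r_i\mathbf x_i,\qquad \mathbf h(\mathbf x_i,r_i/\sqrt{s_n}),\qquad r_i^2-s_n,$$
with $r_i=r_i(\beta)$, and let $\bar{\mathbf g}(\beta)$ be their average. Their covariance matrix $\Omega$ at $\beta=0$, $s=1$ is nonsingular.

Uniformly on $\|\beta\|\le K/\sqrt n$, we have $\max_i\|\mathbf g_i\|=o_p(\sqrt n)$ and $n^{-1}\sum\mathbf g_i\mathbf g_i^T\to\Omega$ in probability. Also
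$$\bar{\mathbf g}(\beta)=\bar{\mathbf g}(0)-\Gamma\beta+o_p(n^{-1/2}),\qquad\bar{\mathbf g}(0)=O_p(n^{-1/2}).$$
Gaussian integration by parts shows that $\Gamma=E(\mathbf g\,e\,\mathbf x^T)$, which consists of the first $k$ columns of $\Omega$.

Expand the concave dual objective $-\log\{n^{-1}\sum\exp(\lambda^T\mathbf g_i)\}$ for $\lambda=O(n^{-1/2})$, and maximize over $\lambda$. This gives, uniformly on the same set,
$$nC(\beta)=\tfrac n2\{\bar{\mathbf g}(0)-\Gamma\beta\}^T\Omega^{-1}\{\bar{\mathbf g}(0)-\Gamma\beta\}+o_p(1). \tag{13}$$

In particular $nC(0)=O_p(1)$, so the probability of reverting tends to zero. The optimal weights satisfy $\sum\phi(np_i)=O_p(1)$. Hence $\max_inp_i=O_p(1)$ and $\sum(np_i-1)^2=O_p(1)$. The weighted normal equations and the Cauchy-Schwarz inequality then give $\hat\beta=O_p(n^{-1/2})$.

Thus $\hat\beta$ is within $o_p(n^{-1/2})$ of the minimizer of the quadratic in (13). Because $\Gamma^T\Omega^{-1}=(I_k,0)$, that minimizer is
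$$\{E(\mathbf x\mathbf x^T)\}^{-1}n^{-1}\sum e_i\mathbf x_i=\hat\beta_{\rm OLS}+o_p(n^{-1/2}).$$
This completes the proof. ●
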